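# Explaining Disparities in the Standard Fairness Model – Uniqueness and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When an automated system treats two groups differently, courts and auditors ask which mechanism is responsible. The causal explanation formula (Zhang and Bareinboim 2018) splits the disparity into a direct, an indirect and a spurious part, each of which vanishes when its mechanism is absent. Many other splits carry the same guarantees. In this paper we study all of them at once, in the standard fairness model with a binary attribute, a binary decision and finite covariates.

We first show that a measure is unaffected by the recording of irrelevant variables if and only if it is a function of the group shares and eight counterfactual probabilities. Under two further requirements, affinity and locality, the only such splits are affine combinations of the two published formulas.

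We then determine how much observational data an explanation needs. Let the confounder take $k$ values and the mediator $m\ge2$, and fix a sufficiently small accuracy and overlap constant. The least sample size over all valid splits is
$$\Theta\big(k^{4/5}m^{2/5}+(km)^{2/3}\big).$$
This is also the cost of naming one mechanism that is truly at work. Finally, every valid split that is even approximately unaffected by irrelevant variables needs $(km)^{1-o(1)}$ records.

## Introduction

Decisions about credit, employment and bail are now audited statistically. An audit usually begins with a gap in outcomes between two groups, but the gap alone settles little. It may come from the use of the protected attribute itself, from a variable that the attribute affects, or from a background variable related to both. The law treats these cases differently, and they call for different remedies.

(Zhang and Bareinboim 2018) gave this distinction a formal basis. They defined counterfactual direct, indirect and spurious effects and proved two guarantees: the effects add up to the observed disparity, and each is zero when the corresponding paths are missing from the causal diagram. These guarantees became the organizing requirements of causal fairness analysis (Plečko and Bareinboim 2024). Related null criteria guide recent work on mediation (Miles 2023; Díaz 2024) and on information-theoretic fairness measures (Dutta et al. 2021).

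The guarantees do not determine a formula, and an opposing expert can propose another split that satisfies both. An early form of this difficulty is the choice of a reference group in the decompositions of (Kitagawa 1955; Oaxaca 1973; Blinder 1973). The same freedom could also be useful. With $d$ covariate profiles, estimating an average treatment effect takes at least about $d/\log d$ records (Zeng et al. 2024), and testing the conditional independence of two bits takes about $d^{6/7}$ (Canonne et al. 2018). Each of these bounds concerns one fixed target. Neither says whether a better choice of formula would make explanation cheap.

We therefore treat the formula as the unknown. Our contributions are as follows.

- We characterize the measures that ignore irrelevant variables (Thm. 1). The requirement mentions only observable independences, yet it forces the nested counterfactuals of mediation analysis (Pearl 2001). Together with affinity and locality, it singles out the causal explanation formula up to one weight (Thm. 2).
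- For fixed accuracy and overlap, we find the exact order of the sample size needed to attribute a disparity to a mechanism (Thm. 3). It is also the least sample size needed by any valid formula (Thm. 4). It is at most of order $d^{4/5}$, where $d=km$.
- We prove that this saving has a price. Any valid formula that can be estimated accurately from $d^{1-\delta}$ records, for fixed $\delta>0$ and large $d$, can be moved by a fixed amount by recording an irrelevant variable (Thm. 5).

## Preliminaries

We use structural causal models (Pearl 2000) and the *standard model* of (Zhang and Bareinboim 2018). Its variables, in causal order, are a confounder $Z$, a protected attribute $X$, a mediator $W$ and a decision $Y$. Each may depend on all earlier ones and on its own independent noise. Throughout, $X,Y\in\{0,1\}$, while $Z$ and $W$ range over finite sets and may be vectors.

A *law* is a distribution $P$ of $(Z,X,W,Y)$ such that $0<P(x|z,w)<1$ whenever $P(z,w)>0$. We write $\pi=P(X=1)$ and $\mu(x,z,w)=P(Y=1|x,z,w)$. The disparity is the total variation
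$$TV=P(Y=1|X=1)-P(Y=1|X=0).$$

**Definition 1 (Counterfactual Table).** For $a,b,c\in\{0,1\}$, let
$$\theta_{abc}=\sum_{z,w}\mu(a,z,w)\,P(w|X=b,z)\,P(z|X=c).$$

In the standard model $\theta_{abc}=P(Y_{a,W_b}=1|X=c)$, and $TV=\theta_{111}-\theta_{000}$.

**Definition 2 (Dispensable Mechanism).** A mechanism is *dispensable* for $P$ if some standard model lacking its paths generates $P$. Deleting edges from the diagram gives the following equivalent conditions.

- Direct: (D) $Y\perp X\mid Z,W$.
- Indirect: (I1) $W\perp X\mid Z$, or (I2) $Y\perp W\mid X,Z$.
- Spurious: (S1) $X\perp Z$, or (S2) $(W,Y)\perp Z\mid X$, or (S3) $Y\perp (Z,W)\mid X$.

An indispensable mechanism is thus present in every standard model that fits the data.

**Definition 3 (Valid Formula).** A *formula* assigns to each law three numbers $\Phi=(\Phi_D,\Phi_I,\Phi_S)$. It is *valid* if they sum to $TV$ and each is zero whenever its mechanism is dispensable.

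To obtain examples, move from $\theta_{000}$ to $\theta_{111}$ one index at a time. Credit the change in $a$ to the direct mechanism, the change in $b$ to the indirect one, and the change in $c$ to the spurious one. The six possible orders give six valid *sequential formulas*. Two of them are Eqs. 9 and 10 of (Zhang and Bareinboim 2018):
$$\Phi^{(1)}=(\theta_{111}-\theta_{011},\ \theta_{011}-\theta_{001},\ \theta_{001}-\theta_{000}),\tag{1}$$
$$\Phi^{(0)}=(\theta_{100}-\theta_{000},\ \theta_{110}-\theta_{100},\ \theta_{111}-\theta_{110}).\tag{2}$$
Since valid formulas exist, some mechanism is indispensable whenever $TV\ne0$.

## Invariant Fairness Analysis

We start with an example of what validity fails to prevent. Suppose $Z$ is constant. An expert regresses $Y$ on $X$ with a dummy for each value of $W$, and reports the coefficient
$$\beta=\frac{\sum_wP(w)\operatorname{Var}(X|w)\,\big(\mu(1,w)-\mu(0,w)\big)}{\sum_wP(w)\operatorname{Var}(X|w)}$$
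as the direct effect. The split $(\beta,TV-\beta,0)$ meets every condition of Def. 3 on such laws.

Now consider a firm with two equally large departments, recorded in $W$. Both groups apply to each in equal numbers. The first department hires exactly the applicants with $X=1$, and the second exactly those with $X=0$, so $\beta=0$.

One party adds to $W$ a binary field that the firm never reads. It agrees with $X$ with probability $0.9$ in the first department and is a fair coin in the second. The coefficient becomes $-8/17$. The other party uses a field with the departments reversed and obtains $+8/17$. No decision has changed, yet the two experts disagree about which group was favored.

We next define the kind of detail that should not matter.

**Definition 4 (Irrelevant Detail).** Replacing a mediator $W^*$ by a function $W$ of it *removes irrelevant detail* if

(i) $Y\perp W^*\mid X,Z,W$, or (ii) $X\perp W^*\mid Z,W$.

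Replacing a confounder $Z^*$ by a function $Z$ of it removes irrelevant detail if

(iii) $(W,Y)\perp Z^*\mid X,Z$, or (iv) $(X,W)\perp Z^*\mid Z$.

A *move* is such a removal or its reverse. A function of the law is *invariant* if no move changes it. The *manipulability* of a formula is the supremum, over all moves, of the absolute change in any component.

In cases (i) and (iii), nothing downstream uses the detail. In cases (ii) and (iv), the detail may help to predict the decision, but it carries no group difference and confounds nothing.

**Property 1.** *The share $\pi$ and the table $\theta$ are invariant.*

Our first result is that there are no other invariants.

**Theorem 1 (Completeness of the Counterfactual Table).** *Any two laws with the same $\pi$ and $\theta$ are connected by at most eight moves. Hence a function of the law is invariant if and only if it depends only on $(\pi,\theta)$.*

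No continuity or linearity is assumed. In words, an analyst who rejects nested counterfactuals, but wants conclusions that do not depend on irrelevant fields, is led to the same eight numbers. That mediation formulas do not depend on the choice of adequate covariates is known (Lok 2016). Thm. 1 is a converse, in the spirit of the invariance characterizations of (Čencov 1982; McConway 1981). Its proof combines the comparison of experiments (Blackwell 1953) with the idea of splitting a treatment into components (Robins and Richardson 2011).

### Characterizing the Explanation Formula

**Definition 5 (Affinity and Locality).** A formula is *affine* if it is an affine function of $\mu$ for each fixed distribution of $(Z,X,W)$. It is *local* if both of the following hold.

- $\Phi_D$ is unchanged when $(Z,W)$ is treated as a single mediator, with a constant confounder.
- $\Phi_S$ is unchanged when $W$ is left unrecorded.

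Affinity says that assigning applicants at random to two decision-makers averages their explanations. The first half of locality says that direct discrimination depends only on the decision rule and the applicants it faces. It does not depend on whether their attributes are causes or effects of $X$, an ambiguity also studied by (Ghassami 2026). The second half says that the amount of confounding does not depend on whether the causal effect has been subdivided.

**Theorem 2 (Uniqueness).** *A formula is valid, invariant and affine if and only if it is a combination of the six sequential formulas, with real weights that sum to one and depend only on $\pi$. It is also local if and only if, for some function $\lambda$,*
$$\Phi=\lambda(\pi)\,\Phi^{(1)}+(1-\lambda(\pi))\,\Phi^{(0)}.$$

The weight given to each reference group is thus the only remaining freedom. In particular, the uniform average of the six orders is not local. The first statement parallels the characterization of random-order values in game theory (Weber 1988). There the game is given, whereas here Thm. 1 derives it.

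## Explaining Discrimination from Finite Samples

We now turn to the amount of data that an explanation requires. Fix $\rho\in(0,1/4]$ and $\varepsilon\in(0,1/250]$. Let $\mathcal P_{k,m}$ be the set of laws with $Z\in\{1,\dots,k\}$, $W\in\{1,\dots,m\}$, and $P(x|z,w)\ge\rho$ whenever $P(z,w)>0$. We assume $m\ge2$.

The analyst sees independent records from an unknown $P\in\mathcal P_{k,m}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\rho$ and $\varepsilon$ only. Write
$$N(k,m)=k^{4/5}m^{2/5}+(km)^{2/3}.$$
The first term is the larger exactly when $m\le\sqrt k$.

### Task 1. Attributing a Disparity

The least one can ask of an explanation is that it name one mechanism that is really there.

**Definition 6 (Attribution).** A procedure *attributes disparities* if, for every $P\in\mathcal P_{k,m}$ with $|TV|\ge\varepsilon$, it outputs an indispensable mechanism with probability at least $0.9$.

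**Theorem 3 (Cost of Attribution).** *The least number of records with which disparities can be attributed is $\Theta(N(k,m))$.*

For large $d=km$, most covariate profiles never appear in a sample of this size. The sample is also smaller, by a power of $d$, than a general-purpose test of (D) requires.

The saving comes from examining the mechanisms together. We find eight polynomials of degree at most three in the law. Each condition of Def. 2 constrains them, and no choice of one condition per mechanism is consistent with a disparity. A cubic polynomial is needed for just one choice, namely (D), (I2) and (S1). That choice produces the exponent $4/5$, and the lower bound shows that it cannot be avoided.

### Task 2. Choosing the Cheapest Formula

A formula is *estimable to within $\varepsilon$* if one estimator is within $\varepsilon$ of all three components, with probability at least $0.9$, for every $P\in\mathcal P_{k,m}$.

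**Theorem 4 (Cost of Explanation).** *Estimating any valid formula to within $\varepsilon$ requires $\Omega(N(k,m))$ records. There is a valid formula, depending on $\varepsilon$ and $\rho$, for which $O(N(k,m))$ records suffice for all $k$ and all $m\ge 2$.*

The lower bound covers every definition that satisfies Def. 3, so no change of definitions can remove the dependence on the number of profiles. The formula that attains the bound is built from the procedure of Thm. 3. Its content is qualitative: it puts weight only on indispensable mechanisms, but its components are not effects of interventions.

### Task 3. Resisting Manipulation

One may hope for a formula that is both cheap and nearly invariant. We show that none exists.

**Theorem 5 (Price of Invariance).** *For every $\delta>0$ there is a $d_0$ with the following property. If $m\ge2$ and $km\ge d_0$, then no valid formula with manipulability at most $1/100$ is estimable to within $1/25$ from $(km)^{1-\delta}$ records. On the other hand, $\Phi^{(0)}$ and $\Phi^{(1)}$ are estimable to within $\varepsilon$ from $O(km)$ records.*

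Neither affinity nor locality is assumed. The causal explanation formula therefore has the best exponent among all valid formulas that resist manipulation. Table 1 summarizes the three tasks.

| Goal | $k=d/2,\ m=2$ | $k=1,\ m=d$ | General $k,m$ |
|---|---|---|---|
| Name an indispensable mechanism | $d^{4/5}$ | $d^{2/3}$ | $N(k,m)$ |
| Estimate the cheapest valid formula | $d^{4/5}$ | $d^{2/3}$ | $N(k,m)$ |
| Estimate the cheapest valid, invariant formula | $d^{1-o(1)}$ | $d^{1-o(1)}$ | $(km)^{1-o(1)}$ |

Table 1: Optimal number of observational records, for fixed accuracy and overlap.

## Conclusion

We studied the class of all valid ways to split a disparity in the standard model. Invariance to irrelevant detail forces the counterfactual table, and with affinity and locality it forces the causal explanation formula up to one weight. Without invariance, explanation is possible from $\Theta(k^{4/5}m^{2/5}+(km)^{2/3})$ records and no fewer. With invariance, nearly one record per profile is needed. The sample bounds are worst-case and concern observational data. We have not determined their dependence on accuracy and overlap, and we have not treated hidden confounding.

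## References

Batu, T.; Fortnow, L.; Rubinfeld, R.; Smith, W. D.; and White, P. 2013. Testing closeness of discrete distributions. *J. ACM* 60(1).

Blackwell, D. 1953. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24.

Blinder, A. S. 1973. Wage discrimination: Reduced form and structural estimates. *J. Human Resources* 8.

Canonne, C. L.; Diakonikolas, I.; Kane, D. M.; and Stewart, A. 2018. Testing conditional independence of discrete distributions. In *STOC*.

Čencov, N. N. 1982. *Statistical Decision Rules and Optimal Inference*. AMS.

Diakonikolas, I., and Kane, D. M. 2016. A new approach for testing properties of discrete distributions. In *FOCS*.

Díaz, I. 2024. Non-agency interventions for causal mediation in the presence of intermediate confounding. *JRSS B* 86.

Dutta, S.; Venkatesh, P.; Mardziel, P.; Datta, A.; and Grover, P. 2021. Fairness under feature exemptions: Counterfactual and observational measures. *IEEE Trans. Inf. Theory* 67.

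Ghassami, A. 2026. Model-robust direct effect under confounder-mediator ambiguity. arXiv:2604.08978.

Kitagawa, E. M. 1955. Components of a difference between two rates. *JASA* 50.

Lok, J. J. 2016. Defining and estimating causal direct and indirect effects when setting the mediator to specific values is not feasible. *Stat. Med.* 35.

McConway, K. J. 1981. Marginalization and linear opinion pools. *JASA* 76.

Miles, C. H. 2023. On the causal interpretation of randomised interventional indirect effects. *JRSS B* 85.

Oaxaca, R. 1973. Male-female wage differentials in urban labor markets. *Int. Econ. Rev.* 14.

Pearl, J. 2000. *Causality*. Cambridge University Press.

Pearl, J. 2001. Direct and indirect effects. In *UAI*.

Plečko, D., and Bareinboim, E. 2024. Causal fairness analysis. *Found. Trends Mach. Learn.* 17(3).

Raskhodnikova, S.; Ron, D.; Shpilka, A.; and Smith, A. 2009. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.* 39.

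Robins, J. M., and Richardson, T. S. 2011. Alternative graphical causal models and the identification of direct effects. In *Causality and Psychopathology*. Oxford University Press.

Valiant, P. 2011. Testing symmetric properties of distributions. *SIAM J. Comput.* 40.

Weber, R. J. 1988. Probabilistic values for games. In *The Shapley Value*. Cambridge University Press.

Zeng, Z.; Balakrishnan, S.; Han, Y.; and Kennedy, E. H. 2024. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, J., and Bareinboim, E. 2018. Fairness in decision-making – the causal explanation formula. In *AAAI*.

## Appendix I. Proofs

This appendix proves the characterizations and the upper bounds. The lower bounds are in Appendix II.

*Proof of Property 1.* No move changes $\pi$. Under (i), $\mu$ depends on $w^*$ only through $w$. Under (iii), both $\mu$ and $P(w|x,z^*)$ depend on $z^*$ only through $z$. In these two cases the detail sums out of Def. 1.

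Under (ii),
$$P(w^*|b,z)=P(w|b,z)P(w^*|z,w),\qquad \mu(a,z,w)=\sum_{w^*}P(w^*|z,w)\,\mu(a,z,w^*).$$
Under (iv), $P(w|b,z^*)=P(w|b,z)$, and
$$P(z^*|c)=P(z|c)P(z^*|z),\qquad\mu(a,z,w)=\sum_{z^*}P(z^*|z)\,\mu(a,z^*,w).$$
Substituting into Def. 1 gives the same table before and after the move. □

*Proof of Theorem 1.* For $\tau\in(0,1/2)$, let $R(u|x)$ be the binary channel that flips $x$ with probability $\tau$. Suppose that two distributions $p_0,p_1$ have all likelihood ratios in $[\tau/(1-\tau),(1-\tau)/\tau]$. Then
$$q_u=\frac{(1-\tau)p_u-\tau p_{1-u}}{1-2\tau}$$
is a distribution for $u=0,1$, and $p_x=\sum_uR(u|x)q_u$. Given a law $P$, we may therefore write, for all small $\tau$,
$$P(w|x,z)=\sum_uR(u|x)\,q(w|u,z),\qquad P(z|x)=\sum_vR(v|x)\,q'(z|v).$$
We make four moves.

1. Enlarge the mediator to $(W,U)$, with law $P(x,z)R(u|x)q(w|u,z)P(y|x,z,w)$. This reverses a removal of type (i).
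2. Drop $W$. This has type (ii), since $X\perp W\mid Z,U$. The new law has the form $P(x,z)R(u|x)P'(y|x,z,u)$.
3. Enlarge the confounder to $(Z,V)$, with law $P(x)R(v|x)q'(z|v)R(u|x)P'(y|x,z,u)$. This reverses a removal of type (iii).
4. Drop $Z$. This has type (iv), since $(X,U)\perp Z\mid V$.

Because $R>0$, every intermediate distribution is a law. The result is a *canonical law* $P(x)R(v|x)R(u|x)\nu(y|x,v,u)$. By Property 1,
$$\theta_{abc}=\sum_{u,v}R(u|b)\,R(v|c)\,\nu(1|a,v,u).\tag{3}$$
The matrix $R$ is invertible, so $\theta$ determines $\nu$. Two laws with the same $(\pi,\theta)$ thus reduce, for a common small $\tau$, to the same canonical law. The second statement follows from this and Property 1. □

*Proof of Theorem 2.* Let $\Phi$ be valid, invariant and affine, and fix $\pi$. By Thm. 1, $\Phi$ is a function of $\theta$.

Let $\Theta_\tau$ be the image of $[0,1]^8$ under Eq. 3. These sets are convex and have nonempty interior. By the preceding proof, they increase as $\tau$ decreases and together contain every attainable table. The formula is affine on each of them, so it is one affine function on their union.

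By Eq. 3, $\theta$ is constant in $a$, $b$ or $c$ exactly when $\nu$ is constant in $x$, $u$ or $v$, respectively. The canonical law then satisfies (D), (I2) or (S2), respectively. Hence $\Phi_D$ vanishes on a relatively open subset of the linear space of tables constant in $a$, and so on all of that space. It is therefore a linear combination of the four differences $\theta_{1bc}-\theta_{0bc}$. The same argument applies to $\Phi_I$ with $b$, and to $\Phi_S$ with $c$.

View the twelve coefficients as a flow on the edges of the cube $\{0,1\}^3$. The components sum to $\theta_{111}-\theta_{000}$ exactly when this is a unit flow from $000$ to $111$. Such flows form an affine space of dimension $12-8+1=5$. Each of the six monotone paths has a middle edge that no other path uses. The six are thus affinely independent and span this space. Conversely, their affine combinations are valid, invariant and affine.

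Treating $(Z,W)$ as one mediator replaces $\theta_{abc}$ by $\theta_{abb}$. So the first half of locality holds exactly when $\Phi_D$ has zero coefficients at $b\ne c$. These coefficients are the weights of the two orders in which the direct step comes second.

Omitting $W$ replaces $\theta_{abc}$ by $\theta_{aac}$. In the same way, the second half of locality removes exactly the two orders in which the spurious step comes second. The remaining orders are Eqs. 1 and 2. □

*Proof of Theorem 3, upper bound for $m\le\sqrt k$.* Let $n=\lceil\Lambda k^{4/5}m^{2/5}\rceil$, where $\Lambda$ is a large constant chosen last. Then $n\ge\Lambda m^2$. The constants $C$ and $c_0$ below do not depend on $\Lambda$.

Let $P_x$ be the distribution of $(Z,W,Y)$ given $X=x$. Overlap implies
$$\rho^2P_0(z,w)\le P_1(z,w)\le\rho^{-2}P_0(z,w).\tag{4}$$
With probability $0.99$, $O(n)$ records contain enough members of each group to supply the three independent samples used below.

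**Step 1: splitting strata.** We use the device of (Diakonikolas and Kane 2016). Draw $\mathrm{Poisson}(n)$ records from each $P_x$, and let $N_z$ of them fall in stratum $z$. Split $z$ into $N_z+1$ strata, and assign later records among these uniformly at random. This preserves $TV$, Eq. 4 and each condition of Def. 2. From now on $z$ denotes a new stratum.

Let $p_{zw}(x,y)=nP_x(z,w,y)$, and define
$$p_{zw}(x)=\sum_yp_{zw}(x,y),\qquad t_z(x,y)=\sum_wp_{zw}(x,y),$$
$$t_z(x)=\sum_yt_z(x,y),\qquad t_z=t_z(0)+t_z(1).$$
If $N\sim\mathrm{Poisson}(\lambda)$, then
$$E\frac{\lambda^5}{(N+1)^{4}}\le 24\,E\frac{\lambda^5}{(N+1)(N+2)(N+3)(N+4)}\le24\lambda.$$
So, with probability $0.98$, there are at most $K=k+4n$ strata and $\sum_z(t_z+t_z^5)\le Cn$. Put $\sigma=n^3/(K^2m)$. Since $n\le K\le5\max(k,n)$,
$$\frac{n^2}{Km}\ge\sigma,\qquad \frac{\sigma}{\sqrt n}\ge\frac1{25}\min\Big\{\frac{n^{5/2}}{k^2m},\frac{\sqrt n}{m}\Big\}\ge\frac{\sqrt\Lambda}{25}.\tag{5}$$

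**Step 2: pooled signs.** Let $r_x$ be the distribution of $(W,Y)$ given $X=x$. Define
$$\gamma_w=r_1(w,1)r_0(w)-r_0(w,1)r_1(w),\qquad \eta_w=r_1(w)-r_0(w),$$
$$\zeta_{xw}=r_x(w,1)-r_x(w)\,r_x(Y=1).$$
Form plug-in estimates from $n$ fresh records of each group. With probability $0.99$, $\|\hat r-r\|_2\le C/\sqrt n$, and then
$$\|\hat\gamma-\gamma\|_1\le \frac C{\sqrt n}\le\frac{C}{\sqrt\Lambda\, m},\qquad \|\hat\eta-\eta\|_1+\|\hat\zeta-\zeta\|_1\le C\sqrt{\frac mn}\le\frac C{\sqrt\Lambda}.\tag{6}$$

**Step 3: eight polynomials.** Define
$$b_{zw}=p_{zw}(1)-p_{zw}(0),\qquad b_z=t_z(1)-t_z(0),\qquad \Delta_z=t_z(1,1)-t_z(0,1),$$
$$g_{zw}=p_{zw}(1,1)p_{zw}(0)-p_{zw}(0,1)p_{zw}(1).$$
Note that $\sum_z\Delta_z=n\,TV$ and $g_{zw}=p_{zw}(0)p_{zw}(1)\big(\mu(1,z,w)-\mu(0,z,w)\big)$. Let
$$A=\sum_{z,w}b_{zw}^2,\qquad B=\sum_zb_z^2,\qquad B'=\sum_zt_zb_z^2,\qquad T=\sum_{z,w}\Delta_zg_{zw},$$
$$G=\sum_{z,w}g_{zw},\qquad G'=\sum_{z,w}\operatorname{sgn}(\hat\gamma_w)\,g_{zw},$$
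$$H_1=\sum_{z,w}\operatorname{sgn}(\hat\eta_w)\big[p_{zw}(1)t_z(0)-p_{zw}(0)t_z(1)\big],$$
$$H_2=\sum_{x,z,w}\operatorname{sgn}(\hat\zeta_{xw})\big[p_{zw}(x,1)t_z(x)-p_{zw}(x)t_z(x,1)\big].$$

Draw another $\mathrm{Poisson}(n)$ records from each $P_x$. Each polynomial is the expected sum of a bounded kernel over ordered pairs or triples of distinct records in a common stratum. For instance, the kernel for $T$ is
$$1\{w=w',\,x=1,\,x'=0\}\,(y-y')\,(2x''-1)\,y''.$$
Strata are independent, and only pairs of tuples that share a record contribute to the variance. The variance is therefore at most $C\sum_z(t_z^2+\dots+t_z^5)\le Cn$. With probability $0.99$, all eight estimates are within $e=C\sqrt n$ of their targets.

**Step 4: consequences.** We claim that, when $|TV|\ge\varepsilon$ and $\Lambda$ is large, there is a $c_0=c_0(\varepsilon,\rho)>0$ for which each condition implies its row below.

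| Condition | Consequences |
|---|---|
| (D) | $A\ge c_0\sigma$ and $T=G=G'=0$ |
| (I1) | $A\le B$ and $H_1=0$ |
| (I2) | $T+B'\ge c_0\sigma$ and $H_2=0$ |
| (S1) | $B=B'=0$ |
| (S2) | $\max(G',H_1)\ge c_0\sigma$ and $\max(G',H_2)\ge c_0\sigma$ |
| (S3) | $\lvert G\rvert\ge c_0\sigma$ |

The equalities are immediate. We check the inequalities, using Eq. 5 throughout.

*(D).* Here $n\,TV=\sum_{z,w}\mu(z,w)b_{zw}$. Cauchy–Schwarz gives $A\ge\varepsilon^2n^2/(Km)$.

*(I1).* Here $b_{zw}=b_zP(w|z)$, so $A\le B$.

*(I2).* Let $o_z=\sum_wp_{zw}(0)p_{zw}(1)/t_z(0)$, omitting empty strata. By Eq. 4 and Cauchy–Schwarz,
$$\frac{\rho^4t_z}{2m}\le\frac{\rho^2t_z(0)}m\le o_z\le t_z.$$
Now $\mu$ does not depend on $w$, and $t_z(0)\big(\mu(1,z)-\mu(0,z)\big)=\Delta_z-\mu(1,z)b_z$. Therefore
$$T=\sum_zo_z\Delta_z\big(\Delta_z-\mu(1,z)b_z\big)\ge\frac12\sum_zo_z(\Delta_z^2-b_z^2).$$
Since $t_z\ge|\Delta_z|$, Hölder's inequality gives
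$$T+B'\ge\frac{\rho^4}{4m}\sum_z|\Delta_z|^3\ge\frac{\rho^4\varepsilon^3}{4}\,\sigma.$$

*(S3).* Here $G=TV\sum_{z,w}p_{zw}(0)p_{zw}(1)$, so $|G|\ge\varepsilon\rho^2n^2/(Km)$.

*(S2).* Here $p_{zw}(x,y)=t_z(x)r_x(w,y)$. Let $Q=\sum_zt_z(0)t_z(1)$ and $Q_x=\sum_zt_z(x)^2$. Then $Q\ge\rho^2n^2/K$ and $\rho^2Q\le Q_x\le\rho^{-2}Q$. Moreover,
$$G'=Q\sum_w\operatorname{sgn}(\hat\gamma_w)\gamma_w,\qquad H_1=Q\sum_w\operatorname{sgn}(\hat\eta_w)\eta_w,\qquad H_2=\sum_{x,w}Q_x\operatorname{sgn}(\hat\zeta_{xw})\zeta_{xw}.$$
Put $h=\sum_wr_0(w)|\mu(1,w)-\mu(0,w)|$. Cauchy–Schwarz and the triangle inequality give
$$\|\gamma\|_1\ge\rho^2h^2/m,\qquad |TV|\le h+\|\eta\|_1,\qquad |TV|\le h+\rho^{-2}\|\zeta\|_1.$$
We now apply Eq. 6 and the inequality $\operatorname{sgn}(\hat v)v\ge|v|-2|\hat v-v|$. If $h\ge\varepsilon/2$, then $G'$ is at least a constant times $Q/m$. Otherwise both $H_1$ and $H_2$ are at least a constant times $Q$. This proves the claim.

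**Step 5: the decision.** Say that a condition *survives* if its row holds at some vector within $e$ of the eight estimates, coordinate by coordinate. Every true condition survives. Output a mechanism none of whose conditions survives. Such a mechanism is indispensable.

It remains to show that one exists. If not, then (D), some (I$i$) and some (S$j$) all survive. Their rows conflict in every case:

- (I1) and (S1): $c_0\sigma\le A\le B=0$.
- (I2) and (S1): $c_0\sigma\le T+B'=0$.
- (I$i$) and (S2): $c_0\sigma\le\max(G',H_i)=0$.
- (I$i$) and (S3): $c_0\sigma\le|G|=0$.

The three rows hold at vectors within $2e$ of each other, so $c_0\sigma\le8e$. This contradicts Eq. 5 for large $\Lambda$. The total failure probability is below $0.1$. □

*Proof of Theorem 3, upper bound for $m>\sqrt k$.* We use the following case of the general tester of (Canonne et al. 2018). Let $U_1$ take $\ell\ge2$ values, let $U_2$ be binary, and let $U_3$ take $s$ values. For fixed $\varepsilon'>0$,
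$$O\big(s^{6/7}\ell^{2/7}+s^{3/4}\ell^{1/2}+s^{2/3}\ell^{2/3}\big)$$
samples suffice to distinguish $U_1\perp U_2\mid U_3$ from being $\varepsilon'$-far in $\ell_1$ from every such distribution. Repetition raises the success probability to $0.99$.

Test (I1), (I2), (S1) and the condition $Y\perp Z\mid X$, which follows from each of (S2) and (S3). Since $m>\sqrt k$, this takes $O((km)^{2/3})$ records. If the first two tests reject, output "indirect". Otherwise, if the last two reject, output "spurious". Otherwise output "direct". When no test errs, the first two outputs are correct.

For the third output, note that the map $P\mapsto P(u_1,u_3)P(u_2,u_3)/P(u_3)$ is 3-Lipschitz in $\ell_1$, as its partial derivatives show. So the marginal involved in an accepted test is within $4\varepsilon'$ of its image under this map. The last two components of Eq. 1 are
$$\Phi^{(1)}_I=\sum_{z,w}P(z|1)\,\big[\mu(0,z,w)-P(Y=1|0,z)\big]\,\big[P(w|1,z)-P(w|0,z)\big],$$
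$$\Phi^{(1)}_S=\sum_z\big[P(Y=1|0,z)-P(Y=1|0)\big]\,\big[P(z|1)-P(z|0)\big],$$
where $0$ and $1$ after the bar are values of $X$. Each of the four tests controls one of the four brackets. By overlap, both components are at most $4\varepsilon'/\rho^2$ in absolute value. For $\varepsilon'<\rho^2\varepsilon/8$ this forces $\Phi^{(1)}_D\ne0$, so the direct mechanism is indispensable. □

*Proof of Theorem 4, upper bound.* Take the procedure of Thm. 3 with threshold $\varepsilon/4$. Let $a_i(P)$ be the probability that it outputs mechanism $i$, and set
$$\omega_i=\frac{(a_i-0.1)_+}{\sum_j(a_j-0.1)_+}.$$
The denominator is at least $0.7$. If $P\in\mathcal P_{k,m}$ and $|TV|\ge\varepsilon/4$, define $\Phi=TV\cdot\omega$. For any other law, divide $TV$ equally among the indispensable mechanisms, with $\Phi=0$ if there are none. This formula is valid, because in the first case $a_i\le0.1$ for every dispensable $i$.

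With $O(\varepsilon^{-2})$ independent runs we estimate $\omega$ to within $\varepsilon/2$ and $TV$ to within $\varepsilon/4$, with probability $0.9$. Output the product of the two estimates. In the first case its error is at most $\varepsilon$. If $|TV|<\varepsilon/4$, the target is at most $\varepsilon/4$ and the output at most $\varepsilon/2$ in absolute value, so the same bound holds. □

*Proof of Theorem 5, upper bound.* With $O(km)$ records, the empirical distribution is within any fixed $\ell_1$ distance of $P$ with probability $0.9$. The same then holds for a nearest member of $\mathcal P_{k,m}$. This set is convex, and the partial derivatives of $\theta_{abc}$ on it are $O(\rho^{-3})$. So $\theta$ is Lipschitz on it, and the plug-in estimate suffices. □

## Appendix II. Parametrizations and Lower Bounds

Here we code $x$ and $y$ by $\pm1$, and $w=\pm1$ indexes a pair of mediator values. When $X$ is uniform, $TV=E[xy]$. Every law below has $P(x|z,w)\ge1/4$. To *flip* a table in $(x,w,y)$ is to replace $w$ by $-w$ with probability $1/2$.

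The first proof hides rare profiles among frequent ones, a technique from (Batu et al. 2013; Valiant 2011; Canonne et al. 2018). The second matches moments, as in (Raskhodnikova et al. 2009).

*Proof of Theorems 3 and 4, lower bounds.* We construct two priors on $\mathcal P_{k,m}$. Under both, (S1) holds, and $TV\ge1/100$ with probability tending to one as $km\to\infty$. Under prior 1, (D) holds. Under prior 2, (I1) or (I2) holds.

The only correct attribution is then "indirect" under prior 1 and "direct" under prior 2. Likewise, every valid formula has $\Phi_D=0$ under prior 1 and $\Phi_D=TV>2\varepsilon$ under prior 2. So either task distinguishes the priors. Bounded values of $km$ are absorbed in the constant.

Each prior assigns independent random finite measures to $L$ *sites*, and $P$ is their normalized sum. We may let the analyst observe a Poisson process with the unnormalized sum as intensity. If its total mass is at least $2n$ and $n$ is large, this process supplies $n$ independent records from $P$ with probability near one.

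Let $Q_1,Q_2$ be the distributions of the randomly ordered list of records at one site under the two priors. Put
$$\chi=\sum\frac{(Q_1-Q_2)^2}{Q_1+Q_2}.$$
Squared Hellinger distance is at most $\chi$ and is subadditive over sites. So the two processes have statistical distance at most $\sqrt{L\chi}$.

**The term $(km)^{2/3}$.** A site is a pair of mediator values within a stratum, so $L=k\lfloor m/2\rfloor$. With probability $t$ the site is *heavy*, with mass $1$ and the uniform table. Otherwise it is *light*, with mass $t$ and a flipped copy of
$$\tfrac18(1+wx/2)(1+wy/2)\ \ \text{(prior 1)},\qquad \tfrac18(1+xy/4)\ \ \text{(prior 2)}.$$
Every site is balanced in $x$, which gives (S1). Prior 1 satisfies (D), and prior 2 satisfies (I1).

Lists of length at most one are equally likely under the two priors. There are $8^j$ lists of length $j$. For each, the two probabilities differ by at most $t^j/j!$, and heavy sites give it probability at least $te^{-1}8^{-j}/j!$. Hence $\chi=O(t^3)$.

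Take $t=c_1L^{-1/3}$ with $c_1$ a small constant. Then $L\chi$ is small, the total mass is $(2+o(1))c_1L^{2/3}$, and $TV\to1/8$ in probability. This proves the first bound.

**The term $k^{4/5}m^{2/5}$.** We may assume $m\le\sqrt k$. A site is now a whole stratum, so $L=k$. Write $W=(J,w)$, with $J\in\{1,\dots,M\}$ and $M=\lfloor m/2\rfloor$.

With probability $t$ the stratum is heavy and has mass $1$. In that case we draw a size $i\le M$, giving each $i$ probability at least $2^{-i}$, and then a uniformly random set of $i$ labels. The label $J$ is uniform on this set, and $(x,w,y)$ is uniform and independent of $J$.

Otherwise the stratum is light, and we draw a row of the following table, where $\gamma^4=15/64$. The stratum has mass $st$, and $J$ is uniform on all $M$ labels. Each label carries an independently flipped copy of $f/8$.

| Probability | $s$ | $f$ under prior 1 | $f$ under prior 2 |
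|---|---|---|---|
| $4/21$ | 1 | $(1+wx/2)(1+wy/2)$ | $(1+wx/2)(1+xy/4)$ |
| $1/21$ | 2 | $(1+wx/2)(1-wy/2)$ | $(1+wx/2)(1-xy/4)$ |
| $8/21$ | 1 | $1+\gamma w$ | $1$ |
| $4/21$ | 1 | $1+\gamma y$ | $(1+\gamma w)(1+\gamma y)$ |
| $4/21$ | 1 | $1-\gamma y$ | $(1+\gamma w)(1-\gamma y)$ |

Both priors satisfy (S1). Prior 1 satisfies (D), and prior 2 satisfies (I2).

Write $f=q(x,y)+w\,u(x,y)$. In each row, $q$ is the same under both priors. Averaging over the rows gives, under both priors,
$$21\,E\big[s^2u(x,y)u(x',y')\big]=2xx'+2yy'+8\gamma^2.\tag{7}$$
For prior 2, the coefficient of $yy'$ is $1/8+8\gamma^4=2$.

Consider a list of $j$ records.

- If their labels $J$ are distinct, the flips remove $u$, and the two priors agree.
- If $j=2$ and the labels are equal, Eq. 7 cancels the term of order $t^2$. The difference is $O(t^3M^{-2})$, coming from the Poisson factor $e^{-st}$.
- If $j\ge3$, the difference is at most $(2t)^jM^{-j}/j!$.

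So only lists with a repeated label matter, and for these
$$|Q_1-Q_2|\le C^jt^3M^{-j}/j!.$$

Suppose the list has $i<j$ distinct labels. A heavy stratum with $j$ records produces this label sequence with probability at least
$$2^{-i}\binom Mi^{-1}i^{-j}\ \ge\ (2e)^{-j}M^{-j}(M/i)^{j-i}\ \ge\ (2e)^{-j}M^{-j}\,\frac Mj.$$
Hence $Q_1+Q_2\ge C^{-j}\,t\,M^{1-j}/j!$. At most $8^jj^2M^{j-1}$ lists of length $j$ have a repeated label. Therefore
$$\chi\le\sum_{j\ge2}\frac{C^j}{j!}\,\frac{t^5}{M^2}=O(t^5/M^2).$$

Take $t=c_1(M^2/k)^{1/5}$ with a small constant $c_1\le0.1$. Then $k\chi$ is small. The total mass is of order $kt=c_1k^{4/5}M^{2/5}$. By the law of large numbers,
$$TV=\frac{(1-t)/42}{1+22(1-t)/21}+o(1)>\frac1{100}$$
with probability tending to one. This proves the second bound. □

*Proof of Theorem 5, lower bound.* For $\alpha\in[-1/8,3/8]$, consider the table
$$F_\alpha(x,w,y)=\tfrac18\,(1+wx/2)\,\big(1+\alpha xy+(\tfrac12-2\alpha)wy\big).$$
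Viewed as laws with constant $Z$, these tables share one $(x,y)$ marginal and have $TV=1/4$. Their counterfactual tables are affine in $\alpha$. The law $F_0$ satisfies (D), and $F_{1/4}$ satisfies (I2). Hence every valid formula has $\Phi_D(F_0)=0$ and $\Phi_D(F_{1/4})=1/4$.

**Masses.** Fix an integer $\ell\ge\max(2,1/\delta)$. We need finite lists $(s_i)$ and $(s'_j)$ of positive numbers such that
$$\sum_is_i^e=\sum_j(s_j')^e\quad(e=2,\dots,\ell),\qquad \kappa:=\frac{\sum_js'_j}{\sum_is_i+\sum_js'_j}\le\frac14.\tag{8}$$
For a small rational $u>0$, solve the Vandermonde system $\sum_{j=1}^{\ell-1}v_jj^e=u^{e-1}$, $e=2,\dots,\ell$. The solution is rational and of size $O(u)$. The signed measure with weight $1/u$ at $u$ and weight $-v_j$ at $j$ has vanishing moments of orders $2,\dots,\ell$. Its positive part has first moment at least $1$, and its negative part has first moment $O(u)$. Clearing denominators turns these two parts into the required lists.

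**Blocks.** Let $\alpha=-\kappa/(4-8\kappa)$ and $\alpha'=1/4-\alpha$. Both lie in $[-1/8,3/8]$. A *block* of the first kind consists of the units $s_iF_\alpha$ and $s'_jF_{\alpha'}$. A block of the second kind has $\alpha$ and $\alpha'$ exchanged. The mass-weighted mean of the parameter is $0$ for the first kind and $1/4$ for the second. Let $L$ be the number of units in a block. We flip the units independently and place them in $L$ positions in a uniformly random order.

Any $j\le\ell$ records drawn from a block have the same distribution for both kinds. To see this, note that the two kinds have equal total mass, and that the probability of a given sequence is proportional to the expectation of a monomial of degree $j$. Group its factors by position, and average over the flips and the order. By inclusion–exclusion, the result is a fixed polynomial in sums $\sum_{\text{units}}h(\text{unit})$, where $h$ is flip-invariant and homogeneous of some degree $e$ with $1\le e\le\ell$. For the first kind such a sum equals
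$$h(F_\alpha)\sum_is_i^e+h(F_{\alpha'})\sum_j(s'_j)^e.$$
For $e\ge2$ this is symmetric in $\alpha$ and $\alpha'$ by Eq. 8. For $e=1$ it is symmetric because $h$ then depends only on the $(x,y)$ marginal.

**Laws.** Each prior uses independent blocks of one kind, all of equal mass. If $m\ge2L$, put $\lfloor m/2L\rfloor$ blocks in each stratum, with one pair of mediator values per unit. Otherwise let each unit be a stratum, and use $\lfloor k/L\rfloor$ blocks. For large $km$, the number $n_b$ of blocks is at least $km/(4L^2)$ in either case.

With $n\le(km)^{1-\delta}$ records, the probability that some block receives more than $\ell$ of them is at most $n^{\ell+1}/n_b^{\ell}$. This tends to zero, since $(1-\delta)(\ell+1)<\ell$. The samples from the two priors therefore have statistical distance $o(1)$.

Every unit is balanced in $x$. So $\pi=1/2$, and the counterfactual table of the whole law is the mass-weighted average of the tables of its units. It equals that of $F_0$ under the first prior and that of $F_{1/4}$ under the second. By Thm. 1, a valid formula with manipulability at most $1/100$ has $\Phi_D\le0.08$ under the first prior and $\Phi_D\ge0.17$ under the second. An estimate accurate to within $1/25$ would distinguish the two priors with probability $0.9$, which is impossible for large $km$. □
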